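\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Lnn}{\LL^{n\times n}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Linearizing Matrices Modulo Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large matrices over a field must be if they are to represent the
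$n\times n$ matrices over $\ZZ/p^e\ZZ$ multiplicatively, with ranks that reveal
the Smith form. Over a field of characteristic $p$, for fixed $p$ and $e\ge2$,
we show that the least dimension is $\binom{n+q-1}{q}+\bigO(n^{q-p+1})$, where
$q=p^{e-1}$. For $e=2$ it is exactly $\binom{n+p-1}{p}+n$, for all $n$ and $p$.

For $n\ge 3q^2$, our lower bound holds already for faithful representations of
the group $\SL_n(\ZZ/p^e\ZZ)$, over any field. In particular, the least
dimension of a faithful representation of $\SL_n(\ZZ/p^2\ZZ)$ is
$\binom{n+p-1}{p}+n$ when $n\ge3p^2$. Some condition on $n$ is needed: for
$n=2$ and $p\ge5$ the minimum in characteristic $p$ is $p+1$, which answers a
question of McNinch.

Our construction uses $p$-adic digits, and it also gives the generic rank of the
first carry of a matrix product for every odd prime $p$. The bound conjectured
by Elsheikh, Giesbrecht, Novocin and Saunders always holds, but the conjectured
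generic equality holds if and only if $p$ is a regular prime.
\end{abstract}

\section{Introduction}

We study reductions from Smith forms over a local ring to ranks over a field.
\citet{EGNS12} give such a reduction for $\F[z]/(f^e)$, where $f$ is irreducible
of degree $d$. They replace each entry of an $n\times n$ matrix by a polynomial
in the companion matrix of $f^e$, and recover the Smith form from $e$ ranks by
solving a triangular system. The new matrices have dimension at most $nde$, so
the black-box method of \citet{Wie86} computes these ranks with storage linear
in $n$.

They observe that this construction has no counterpart over $\LL=\ZZ/p^e\ZZ$.
Indeed, for $e\ge2$ this ring does not embed in a ring of matrices over a field.
They also try to work with the $p$-adic digits of a matrix, find experimentally
that the carries have large rank, and conjecture formulas for that rank.

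However, the invariance of their ranks under unimodular transformations uses
only the fact that the embedding respects products. If we stop asking it to
respect sums, then embeddings of $\Lnn$ do exist, and we may ask how small they
can be. Recall that each $A\in\Lnn$ is unimodularly equivalent to a unique Smith
form
\[
\diag(I_{r_0},\,pI_{r_1},\,\ldots,\,p^{e-1}I_{r_{e-1}},\,0).
\]

\begin{definition}
A \emph{linearization} of dimension $N$ over a field $\F$ is a map
$\Phi:\Lnn\to\F^{N\times N}$ with $\Phi(I)=I$ and $\Phi(AA')=\Phi(A)\Phi(A')$.
It is \emph{revealing} if the ranks of $\Phi(A),\Phi(pA),\ldots,\Phi(p^{e-1}A)$
determine the Smith form of $A$.
\end{definition}

With $f$ in place of $p$, the companion embedding is revealing in this sense.
Our goal is to find the least dimension of a revealing linearization of $\Lnn$,
and to see how much of it is forced by the unimodular matrices alone.

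The closest earlier work is that of \citet{McN03}. For odd $p$, he shows that
the algebraic group $\SL_2$ over the Witt vectors of length two has least
faithful dimension $p+3$. He obtains the same value over finite residue fields
other than $\Fp$, and leaves the case of $\SL_2(\ZZ/p^2\ZZ)$ open. In
characteristic zero, faithful representations of $\SL_n(\LL)$ have dimension
exponential in $n$; see \citet{BKMS17}. Least dimensions of injective
representations of finite semigroups are studied by \citet{MS12}. We know of no
earlier determination of these dimensions in characteristic $p$ for general $n$.
The conjecture on carries was proved for $p=2$ by \citet{ENG14}, who left odd
primes open.

On the algorithmic side, \citet{Gie26} computes Smith forms of sparse matrices
modulo $p^2$ faster than dense matrix multiplication. He uses the rank of a
Schur complement divided by $p$. That reduction is not multiplicative, and our
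lower bounds do not apply to it or to Smith form algorithms in general.

\textbf{Our Contribution.}
Let $e\ge2$ and $q=p^{e-1}$. Let $T(n)$ be the number of monomials of degree $q$
in $n$ variables with all exponents less than $p$, and put
\[
N_-(n)=T(n)+2n,\qquad
N_+(n)=\sum_{\substack{1\le j\le q\\ (p-1)\mid(j-1)}}\binom{n+j-1}{j}.
\]
At most $n\binom{n+q-p-1}{q-p}$ monomials of degree $q$ are divisible by the
$p$th power of a variable. Hence, for fixed $p$ and $e$,
\begin{equation}\label{eq:asym}
N_\pm(n)=\binom{n+q-1}{q}+\bigO(n^{q-p+1}).
\end{equation}
For $e=2$ the two quantities coincide:
\begin{equation}\label{eq:e2}
N_-(n)=N_+(n)=\binom{n+p-1}{p}+n.
\end{equation}

Theorem~\ref{thm:monoid} shows that, in characteristic $p$, the least dimension
of a revealing linearization lies between $N_-(n)$ and $N_+(n)$ for every $n$.
Since $q\ge2$, a single vector of that length has $\Omega(n^2)$ entries. So no
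linearization gives Wiedemann's method the linear storage that it has in the
polynomial case.

Our main result, Theorem~\ref{thm:group}, is that for $n\ge3q^2$ every faithful
representation of $\SL_n(\LL)$, over any field, has dimension at least $N_-(n)$.
In this range it determines the least faithful dimension exactly for $e=2$, and
up to the error in \eqref{eq:asym} for every $e$. For example, the answer for
$\SL_n(\ZZ/4\ZZ)$ is $n(n+3)/2$ when $n\ge12$. Theorem~\ref{thm:sl2} settles
McNinch's case for $p\ge5$, where the answer is $p+1$.

Finally, Theorem~\ref{thm:carry} resolves the conjecture on carries for odd
primes. The conjectured bound is correct, and the generic rank falls short of it
by one explicit term for each of the Bernoulli numbers $B_2,B_4,\ldots,B_{p-3}$
that $p$ divides. This first happens at $p=37$.

\textbf{Notation.}
Throughout, $p$ is prime, $e\ge2$, $\LL=\ZZ/p^e\ZZ$ and $q=p^{e-1}$. A bar
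denotes reduction modulo $p$. We write $\eps_i$ for the unit vectors and
$E_{ij}=\eps_i\eps_j^T$. For a multi-index $\alpha$ we use the usual notation
$y^\alpha$, $|\alpha|$ and $\alpha!$. We will need the inequalities
\begin{equation}\label{eq:large}
N_+(n)<\binom{n+q}{q}<2\binom nq\le\binom n{q+1}\qquad\text{for } n\ge3q^2.
\end{equation}
The first follows by summing over all $0\le j\le q$ in the definition of $N_+$.
The others hold because $n-q\ge2q^2$, so that
$\binom{n+q}{q}/\binom nq\le\exp(q^2/(n-q))<2$ and $(n-q)/(q+1)\ge2$.

\textbf{Roadmap.}
Section~\ref{sec:monoid} constructs linearizations and bounds their dimension by
elementary means. Section~\ref{sec:group} treats the special linear group.
Section~\ref{sec:carry} computes the rank of the first carry, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Linearization over $\ZZ/p^e\ZZ$}\label{sec:monoid}

In this section $\F$ has characteristic $p$. For a function $h:\LL\to\F$ and
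$a\in\LL$, let $\Delta_ah(t)=h(t+a)-h(t)$, and put $\Delta=\Delta_1$. Then
\begin{equation}\label{eq:diff}
\Delta_a=(1+\Delta)^a-1\equiv\bar a\Delta \pmod{\Delta^2},
\qquad \Delta_q=\Delta^q,\qquad \Delta^{p^e}=0.
\end{equation}
The \emph{degree} of $h\ne0$ is the largest $m$ with $\Delta^mh\ne0$. For this
$m$, the function $\Delta^mh$ is constant. This calculus is classical; see
\citet{LT24}, who apply it to incidence matrices over $\LL$. The fact that the
last digit has degree $q$ also underlies the simulation of counting modulo $p^e$
by counting modulo $p$ \citep{BG92}.

\subsection{Embedding by digits}

We begin with an example. Over $\ZZ/4\ZZ$, let $w(t)$ be the high bit of $t$, so
that $w(s+t)=w(s)+w(t)+\bar s\bar t$. The high bit of a linear form in
$y_1,\ldots,y_n$ is then a combination of the $2n+\binom n2$ functions $w(y_i)$,
$\bar y_i$ and $\bar y_i\bar y_j$. Matrices act linearly on the span of these
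functions by substitution. The general construction is the same. For $n=e=2$ and
the digit $w$ defined below, it gives the module of \citet[\S5]{McN03}.

\begin{definition}
A \emph{top digit} is a function $h:\LL\to\F$ with $h(0)=0$ and $h(t+q)=h(t)+1$
for all $t$.
\end{definition}

By \eqref{eq:diff}, a top digit has degree $q$. For any $h:\LL\to\F$ and
$x\in\LL^n$, define $h_x:\LL^n\to\F$ by $h_x(y)=h(x^Ty)$. Let $\cV_h$ be the
span of all the $h_x$, so that
\[
\dim\cV_h=\rank\bigl(h(x^Ty)\bigr)_{x,y\in\LL^n}.
\]
Let $\Phi_h(A)$ send $f\in\cV_h$ to the function $y\mapsto f(A^Ty)$. Since
$\Phi_h(A)h_x=h_{Ax}$, the map $\Phi_h$ is a linearization.

\begin{lemma}\label{lem:reveal}
If $h$ is a top digit, then $\Phi_h$ is injective and revealing. More precisely,
there are functions $Q_\ell$, depending only on $h$, such that
\begin{equation}\label{eq:triangular}
\rank\Phi_h(p^{e-1-\ell}A)=r_\ell+Q_\ell(r_0,\ldots,r_{\ell-1}),
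\qquad 0\le\ell<e.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Phi_h(A)=\Phi_h(A')$, and let $a,a'$ be corresponding entries of
$A,A'$. Then $h(ta)=h(ta')$ for all $t$. If $a\ne a'$, we can choose $t$ with
$t(a-a')=q$, which is a contradiction. So $\Phi_h$ is injective.

Unimodular matrices have invertible images, so the rank of $\Phi_h(A)$ is that
of $\Phi_h(S)$, where $S$ is the Smith form of $A$. Write
$S=\diag(S',qI_{r_{e-1}},0)$, and let $x',x''$ and $y',y''$ be the parts of $x$
and $y$ in the first two blocks. The image of $\Phi_h(S)$ is spanned by the
functions
\[
h_{Sx}(y)=h(x'^{T}S'y')+\bar x''^{T}\bar y''.
\]
Setting $x'=0$ or $x''=0$ gives the two summands separately. They depend on
disjoint sets of variables and vanish at the origin, so their spans meet in
zero. The rank is therefore $r_{e-1}$ plus a number that depends only on
$r_0,\ldots,r_{e-2}$. Applying this to $p^{e-1-\ell}A$, whose multiplicities are
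$0,\ldots,0,r_0,\ldots,r_\ell$, gives \eqref{eq:triangular}. These equations
determine $r_0,r_1,\ldots$ in turn.
\end{proof}

Every $t\in\LL$ has a unique Teichm\"uller expansion
$t=\sum_{i<e}\zeta_ip^i$ with $\zeta_i\in\LL$ and $\zeta_i^p=\zeta_i$. Put
$w(t)=\bar\zeta_{e-1}$. This is a top digit, and $w(\zeta t)=\bar\zeta w(t)$
whenever $\zeta^{p-1}=1$.

\begin{lemma}\label{lem:upper}
$\dim\cV_w\le N_+(n)$.
\end{lemma}

\begin{proof}
Let $\cP_j$ be the space of functions $\LL^n\to\F$ killed by every product of
$j+1$ difference operators $\Delta_v$, $v\in\LL^n$. Then $\cV_w\subseteq\cP_q$.
Also $\cV_w\cap\cP_0=0$, since the functions in $\cV_w$ vanish at the origin.

For $f\in\cP_j$, the constant $\Delta_{v_1}\cdots\Delta_{v_j}f$ is symmetric in
the $v_i$ and additive in each. It thus defines a symmetric $j$-linear form on
$\Fp^n$, which vanishes exactly when $f\in\cP_{j-1}$. The space of such forms
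has dimension $\binom{n+j-1}{j}$.

If $f$ also lies in $\cV_w$, then $f(\zeta y)=\bar\zeta f(y)$. Multiplying all
the $v_i$ by $\zeta$ therefore multiplies the form both by $\bar\zeta$ and by
$\bar\zeta^{\,j}$. So the form is zero unless $p-1$ divides $j-1$. Summing over
$j$ proves the lemma.
\end{proof}

\subsection{Optimality of the embedding}

Let $\cH_m$ be the span of the functions $y\mapsto\bar y^\alpha$ on $\LL^n$ with
$|\alpha|=m$. Its dimension is nondecreasing for $m\ge1$. To see this, extend
$\F$, which does not change the dimension, and multiply by a linear form that
has no zero on $\Fp^n\setminus\{0\}$.

\begin{lemma}\label{lem:lower}
Let $h:\LL\to\F$ have degree $m$, with $h(0)=0$ and $h(q)\ne0$. Then $m\ge q$,
$\cH_m\subseteq\cV_h$, and
\[
\dim\cV_h\ge\dim\cH_m+n\ge N_-(n).
\]
\end{lemma}

\begin{proof}
Since $\Delta^qh(0)=h(q)\ne0$, we have $m\ge q$. Let $c\ne0$ be the constant
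$\Delta^mh$, and let $|\alpha|=m$. Take $\alpha_i$ differences of $h_x$ with
respect to $x_i$, for each $i$, and evaluate at $x=0$. The result lies in
$\cV_h$. By \eqref{eq:diff} it is the function
\[
y\longmapsto\bigl(\Delta_{y_1}^{\alpha_1}\cdots\Delta_{y_n}^{\alpha_n}h\bigr)(0)
=c\,\bar y^\alpha.
\]
Hence $\cH_m\subseteq\cV_h$.

The $n$ functions $h(y_i)$ also lie in $\cV_h$. They are independent modulo
$\cH_m$, as we see by evaluating at the points $q\eps_i$, where all of $\cH_m$
vanishes. Finally, $\cH_q$ contains the $T(n)$ monomials of degree $q$ with
exponents less than $p$, and the $n$ functions $\bar y_i^{\,q}=\bar y_i$. These
are independent, so $\dim\cH_m\ge\dim\cH_q\ge T(n)+n$.
\end{proof}

\begin{theorem}\label{thm:monoid}
Let $\F$ have characteristic $p$, and let $\nu(n)$ be the least dimension of a
revealing linearization of $\Lnn$ over $\F$. For every $n\ge1$,
\[
N_-(n)\le\nu(n)\le N_+(n).
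\]
If $n\ge3q^2$, then $\nu(n)$ is the minimum of $\dim\cV_h$ over all top digits
$h$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:reveal} and~\ref{lem:upper}. Let
$\Phi$ be revealing, of dimension $\nu(n)$. The map $\Psi(A)=\Phi(A)-\Phi(0)$
also respects products. Moreover $\Psi(qE_{11})\ne0$, since otherwise the ranks
would not distinguish $qE_{11}$ from $0$.

Let $h(t)$ be an entry of $\Psi(tE_{11})$ that is nonzero at $t=q$, scaled so
that $h(q)=1$. Then $h(0)=0$, and the factorization
\[
\Psi\bigl((x^Ty)E_{11}\bigr)=\Psi(\eps_1x^T)\,\Psi(y\eps_1^T)
\]
shows that $\dim\cV_h\le\nu(n)$. Lemma~\ref{lem:lower} gives the lower bound.

Now let $n\ge3q^2$. If $h$ had degree greater than $q$, then
$\nu(n)\ge\dim\cH_{q+1}\ge\binom n{q+1}$, contrary to \eqref{eq:large}. So
$\Delta_qh$ is the constant $1$, and $h$ is a top digit. The last claim follows
from Lemma~\ref{lem:reveal}.
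\end{proof}

For $e=2$ everything is explicit. The next corollary combines \eqref{eq:e2} with
the proof of Lemma~\ref{lem:reveal}, in which $Q_1(r_0)$ is the dimension of
$\cV_w$ in $r_0$ variables.

\begin{corollary}\label{cor:e2}
Let $e=2$. Then $\nu(n)=\dim\cV_w=\binom{n+p-1}{p}+n$, and
\[
\rank\Phi_w(pA)=r_0,\qquad \rank\Phi_w(A)=r_1+r_0+\binom{r_0+p-1}{p}.
\]
\end{corollary}

In this case $w(t)=(t-t^p)/p\bmod p$. The multinomial theorem and the rule
$w(st)=\bar sw(t)+w(s)\bar t$ give the familiar Witt vector identity
\begin{equation}\label{eq:witt}
w(x^Ty)=\sum_i\bigl(\bar x_iw(y_i)+w(x_i)\bar y_i\bigr)
-\sum_{\substack{|\alpha|=p\\ \text{all }\alpha_i<p}}
\frac{(p-1)!}{\alpha!}\,\bar x^\alpha\bar y^\alpha .
\end{equation}

\section{Representations of $\SL_n(\ZZ/p^e\ZZ)$}\label{sec:group}

The proof of Theorem~\ref{thm:monoid} relies on singular matrices. In this
section we obtain the same lower bound for large $n$ using only the group
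$G=\SL_n(\LL)$.

Let $K$ be the kernel of reduction modulo $q$ in $G$. The map $I+qZ\mapsto\bar Z$
identifies $K$ with the additive group $\mathfrak{sl}_n(\Fp)$, and the
conjugates of $I+qE_{1n}$ generate $K$. We bound the dimension of any module on
which $K$ acts nontrivially. For $n\ge2$ this includes the modules given by
revealing linearizations, since $E_{11}(I+qE_{12})E_{21}=qE_{11}$ while
$E_{11}IE_{21}=0$.

Fields of other characteristics are handled by a standard argument; compare
\citet{BKMS17}.

\begin{lemma}\label{lem:cross}
Let $n\ge3$ and $\operatorname{char}\F\ne p$. An $\F G$-module on which $K$ acts
nontrivially has dimension at least $p^{e(n-1)}-p^{(e-1)(n-1)}\ge2^n$.
\end{lemma}

\begin{proof}
Over the algebraic closure, the module is a sum of characters of the subgroup
$\{I+u\eps_n^T:u_n=0\}\cong\LL^{n-1}$. Some character that occurs is nontrivial
on $I+qE_{1n}$, and so is indexed by a vector in $\LL^{n-1}$ that is nonzero
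modulo $p$. The group $\SL_{n-1}(\LL)$ is transitive on these vectors, so all
such characters occur.
\end{proof}

In the next three subsections, up to Theorem~\ref{thm:group}, we assume that
$n\ge3q^2$ and that $\F$ is algebraically closed of characteristic $p$. We let
$V$ be an $\F G$-module of least dimension on which $K$ acts nontrivially. Its
dual is another such module. By Lemmas~\ref{lem:reveal} and~\ref{lem:upper} and
by \eqref{eq:large},
\begin{equation}\label{eq:small}
\dim V<2\binom nq\le\binom n{q+1}.
\end{equation}
We will find one composition factor of dimension $T(n)$, and two others whose
dimensions add up to at least $2n$.

\subsection{Weights of small modules}

Weights of the algebraic group $\SL_n(\F)$ are vectors in $\ZZ^n$ modulo
$(1,\ldots,1)$. A weight $\lambda$ is \emph{restricted} if
$0\le\lambda_i-\lambda_{i+1}<p$ for all $i<n$. Let $D(\lambda)$ be the simple
module of highest weight $\lambda$. The kernel of $G\to\SL_n(\Fp)$ is a normal
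$p$-subgroup, so it acts trivially on every simple $\F G$-module. We use three
standard results.
\begin{itemize}
\item[(S1)] The simple modules for $\SL_n(\Fp)$ are the $D(\lambda)$ with
$\lambda$ restricted. In each, the vectors fixed by all upper unitriangular
matrices over $\Fp$ form the highest weight line \citep[\S13]{Ste68}.
\item[(S2)] For restricted $\lambda$, the set of weights of $D(\lambda)$ is the
same as in characteristic zero \citep{Sup83,Pre88}. In particular, if $\mu$ is a
weight and $\mu_i>\mu_j$, then $\mu-\eps_i+\eps_j$ is a weight.
\item[(S3)] Let $\lambda$ run over the restricted partitions of $q$, and regard
$D(\lambda)$ as a polynomial $\GL_n(\F)$-module. The weight spaces for
$\eps_1+\cdots+\eps_q$ then run exactly once over the simple modules of the
symmetric group on $q$ letters \citep[\S6.4]{Gre80}.
\end{itemize}
Counting permutations of weights with the help of (S2) is the usual way to
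classify small simple modules, as in \citet{Lub01} and \citet{Mar17}.

Define the \emph{support} of a weight to be $n$ minus the largest number of
equal entries in it.

\begin{lemma}\label{lem:weights}
Consider the weights of all composition factors of $V$, with multiplicity. None
has support greater than $q$. Those of support $q$, if there are any, are the
permutations of a single vector $(c,\ldots,c,0,\ldots,0)$ with $q$ nonzero
entries, and each occurs once.
\end{lemma}

\begin{proof}
This multiset has $\dim V$ elements and is invariant under permutations.
Partition the positions of a weight $\mu$ into classes of equal entries. If a
union of classes has size $s$, then $\mu$ has at least $\binom ns$ distinct
permutations.

Suppose that the support exceeds $q$. Then there is such a union with
$q+1\le s\le n-q-1$. We take the largest class if it has more than $q$ elements,
and otherwise add classes until the size first exceeds $q$. This contradicts
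\eqref{eq:small}.

A weight of support $q$ has at least $\binom nq$ permutations, and at least
twice as many unless its $q$ exceptional entries are equal. The second claim now
follows from \eqref{eq:small}.
\end{proof}

We next pass from composition factors to $V$ itself. The device is an analogue
of the cross effects of \citet{EM54}. For $1\le j\le q+1$, let
$G_j\cong\SL_4(\LL)$ act on the \emph{block} of coordinates $4j-3,\ldots,4j$.
There is room for these blocks because $3q^2\ge4(q+1)$. Let $\mathfrak a_j$ be
the augmentation ideal of $\F G_j$, and let
$J_k=\mathfrak a_1\cdots\mathfrak a_k$, an ideal of
$\F[G_1\times\cdots\times G_k]$.

\begin{lemma}\label{lem:blocks}
Let $k\le q+1$.
\begin{itemize}
\item[(i)] If $J_k$ kills every quotient in a finite filtration of a module,
then it kills the module.
\item[(ii)] A simple $\F G$-module not killed by $J_k$ has a weight of support
at least $k$.
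\end{itemize}
In particular, $J_{q+1}V=0$.
\end{lemma}

\begin{proof}
The group $G_j$ is perfect, so $\mathfrak a_j^2=\mathfrak a_j$ and $J_k^2=J_k$.
This proves (i).

For (ii), restrict $D(\lambda)$ to the algebraic group $\SL_4(\F)^k$. By (i),
some composition factor $D_1\otimes\cdots\otimes D_k$ is not killed by $J_k$.
Each $D_j$ is then nontrivial, and has a nonzero highest weight. So $D(\lambda)$
has a weight that is nonconstant on each of the $k$ blocks. Each block contains
an entry different from the most frequent one, so the support is at least $k$.
The last assertion follows from Lemma~\ref{lem:weights}.
\end{proof}

\subsection{Products of transvections}

Split $\{1,\ldots,n\}$ into two sets $\Gamma,\Gamma'$, each of size at least
$q+2$. For vectors $u\in\LL^{\Gamma}$ and $v\in\LL^{\Gamma'}$, extended by zero,
let $\tau(u,v)$ be the operator by which $I+uv^T$ acts on $V$, minus the
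identity. These operators commute. They satisfy
\begin{equation}\label{eq:tau}
\tau(u'+u'',v)=\tau(u',v)+\bigl(1+\tau(u',v)\bigr)\tau(u'',v),
\end{equation}
and likewise in $v$. Put
\[
\sigma(u_1,\ldots,u_k;v_1,\ldots,v_k)=\tau(u_1,v_1)\cdots\tau(u_k,v_k).
\]
Two such products, taken for suitable splittings, will be used repeatedly:
\[
\sigma_k=\prod_{j=1}^k\tau(\eps_{4j-3},\eps_{4j-2}),
\qquad \theta=\tau(\eps_1,\eps_n)^q.
\]
The operator $\sigma_k$ comes from an element of $J_k$. The operator $1+\theta$
is the action of $I+qE_{1n}$, so $\theta\ne0$.

Call a tuple of arguments of $\sigma$ \emph{free} if the $\bar u_j$ are linearly
independent and the $\bar v_j$ are linearly independent.

\begin{lemma}\label{lem:sigma}
For any splitting as above, the following hold.
\begin{itemize}
\item[(i)] For a free tuple with $k\le q+1$, there is $g\in G$ such that
$g\eps_{4j-3}=u_j$ and $v_j^Tg=\eps_{4j-2}^T$ for all $j$. The value of $\sigma$
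on this tuple is $g\sigma_kg^{-1}$.
\item[(ii)] For $k=q+1$, the map $\sigma$ is identically zero.
\item[(iii)] For $k=q$, the map $\sigma$ is additive in each argument. Any map
of these $2q$ arguments that is additive in each and vanishes on free tuples is
zero.
\item[(iv)] $\sigma_q\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), choose $u_j^*\in\LL^{\Gamma'}$ with $v_i^Tu_j^*=\delta_{ij}$. The common
kernel of the $v_j^T$ is a free complement to the span of the $u_j^*$, and it
has a basis that contains the $u_j$. Use $u_j$ and $u_j^*$ as columns $4j-3$ and
$4j-2$ of $g$, and the remaining basis vectors as the other columns. Rescale one
of the latter to make the determinant $1$.

Now take an arbitrary tuple with $k\le q+1$. The span $W$ of
$\bar u_1,\ldots,\bar u_{j-1}$ has codimension at least $2$ in $\Fp^{\Gamma}$,
so $W$ and $\bar u_j+W$ do not cover that space. We can therefore write
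$u_j=u'+u''$ with $\bar u',\bar u''\notin W$. Expand in this way for
$j=1,\ldots,k$ in turn, treating each resulting term separately, and then do the
same with the $v_j$. All the tuples reached at the end are free.

By \eqref{eq:tau}, every value of $\sigma$ is thus a sum of multiples of values
on free tuples. For $k=q+1$ the latter vanish, by (i) and
Lemma~\ref{lem:blocks}. This proves (ii). Additivity for $k=q$ follows from (ii)
and \eqref{eq:tau}, and the same expansion proves the rest of (iii).

If $\sigma_q$ were zero, then (i) and (iii), for a splitting with $1\in\Gamma$
and $n\in\Gamma'$, would give $\theta=0$. This proves (iv).
\end{proof}

\subsection{Three composition factors}

By Lemmas~\ref{lem:sigma}(iv) and~\ref{lem:blocks}, some composition factor $X$
of $V$ has a weight of support $q$. By Lemma~\ref{lem:weights}, $X$ occurs once,
and all weights of the other factors have support less than $q$.

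Let $\bar S^q$ be the part of degree $q$ in the symmetric algebra of $\F^n$
modulo the $p$th powers of the variables. It has $T(n)$ weights, each of
multiplicity one. All are dominated by the restricted weight
\[
\kappa=(\underbrace{p-1,\ldots,p-1}_{(q-1)/(p-1)},1,0,\ldots,0),
\]
which is one of them. So $\bar S^q=D(\kappa)$ by (S2).

\begin{lemma}\label{lem:two}
After replacing $V$ by its dual if necessary, $X$ is $\bar S^q$ or the exterior
power $\Lambda^q\F^n$.
\end{lemma}

\begin{proof}
Write $X=D(\lambda)$, where the representative $\lambda\in\ZZ^n$ has at most $q$
nonzero entries. Let its positive entries sum to $a$ and its negative entries to
$-b$.

If an entry of a weight has absolute value at least $2$, then (S2) lets us move
one unit of it to a zero entry. Each move adds a nonzero entry, and by
Lemma~\ref{lem:weights} we never reach $q+1$ of them. Starting from $\lambda$,
we therefore arrive at a weight with $a$ entries $1$, $b$ entries $-1$ and all
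others zero, where $a+b\le q$.

Every weight $\mu$ of $X$ has a representative in the convex hull of the
permutations of $\lambda$. For it, $\sum|\mu_i|\le a+b$, so the support is at
most $a+b$. Thus $a+b=q$, and Lemma~\ref{lem:weights} gives $a=0$ or $b=0$.
Passing to the dual if necessary, we may assume that $b=0$.

Now $\lambda$ is a restricted partition of $q$, and the weight space in (S3) has
dimension one. It is therefore the trivial or the sign representation. These
arise from $\bar S^q$ and $\Lambda^q\F^n$, respectively, and (S3) completes the
proof.
\end{proof}

For $p=2$ the two modules coincide. For odd $p$ the exterior power is smaller,
and we must exclude it.

\begin{lemma}\label{lem:exterior}
If $p$ is odd, then $X\ne\Lambda^q\F^n$.
\end{lemma}

\begin{proof}
Suppose that $X=\Lambda^q\F^n$, with its basis of wedge products $\eps_R$ indexed
by the $q$-subsets $R$ of $\{1,\ldots,n\}$. Let $\Omega$ be the group of diagonal
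matrices in $G$ with entries $\pm1$. It acts semisimply. Let $V_R$ be its
eigenspace in $V$ for the character $\diag(d_i)\mapsto\prod_{i\in R}d_i$. A
weight that restricts to this character has one parity on $R$ and the other
parity outside $R$, so its support is at least $q$. Hence $V_R$ is a line,
corresponding to $\F\eps_R\subseteq X$.

Let $R_1=\{1,5,\ldots,4q-3\}$ and $R_2=\{2,6,\ldots,4q-2\}$. We claim that
$\sigma_q$ maps $V_{R_2}$ onto $V_{R_1}$ and kills every other eigenspace of
$\Omega$.

For $j\le q$, let $z_j\in\Omega$ be the central element $-I$ of $G_j$. Every
$\F G$-module $M$ splits as $M^-\oplus M'$, where all $z_j$ act on $M^-$ as $-1$
and $M'$ is the sum of the other common eigenspaces. Both parts are stable under
$\Omega$ and $G_1\times\cdots\times G_q$, and both are exact in $M$.

Let $D\ne X$ be a composition factor of $V$. Then $J_qD=0$ by
Lemma~\ref{lem:blocks}(ii). Also $D^-=0$, since a weight with odd sum on a block
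of four coordinates is nonconstant there. As for $X$, the part $X^-$ is spanned
by the $\eps_R$ for which $R$ meets each of the first $q$ blocks once. Every
other $R$ misses one of these blocks, so $J_qX'=0$.

It follows that $V^-\cong X^-$, and that $J_qV'=0$ by Lemma~\ref{lem:blocks}(i).
On $X^-$, the operator $\sigma_q$ sends $\eps_{R_2}$ to $\eps_{R_1}$ and kills
the other basis vectors. This proves the claim.

Let $g\in G$ exchange $\eps_1$ and $\eps_5$, negate $\eps_n$, and fix the other
unit vectors. It permutes the eigenspaces of $\Omega$. Computing in $X$, we see
that it acts as $1$ on $V_{R_2}$ and as $-1$ on $V_{R_1}$. Hence
$g\sigma_qg^{-1}=-\sigma_q$. This says that the identity
\[
\sigma(u_2,u_1,u_3,\ldots,u_q;v_1,\ldots,v_q)
=-\sigma(u_1,u_2,u_3,\ldots,u_q;v_1,\ldots,v_q)
\]
holds for $u_j=\eps_{4j-3}$ and $v_j=\eps_{4j-2}$. By Lemma~\ref{lem:sigma}(i) it
holds for all free tuples, for any splitting. By Lemma~\ref{lem:sigma}(iii) it
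then holds for all tuples. Taking every $u_j=\eps_1$ and every $v_j=\eps_n$
gives $\theta=-\theta$, a contradiction.
\end{proof}

We may thus assume that $X=\bar S^q$.

\begin{lemma}\label{lem:ends}
The composition factors of $V$ other than $X$ have total dimension at least
$2n$.
\end{lemma}

\begin{proof}
By minimality, $K$ acts trivially on every proper submodule and every proper
quotient of $V$. So the fixed space $V^K$ is the unique maximal submodule, and
$Y_1=V/V^K$ is simple. Likewise $Y_2=\sum_{g\in K}(g-1)V$ is the unique minimal
submodule. Since $K$ is a $p$-group, $V^K\ne0$, and hence $Y_2\subseteq V^K$.
Thus $Y_1$ and $Y_2$ occupy different places in a composition series.

The map $g\mapsto g-1$ is a nonzero $G$-equivariant homomorphism from $K$ to
$\Hom(Y_1,Y_2)$. Extend it linearly to $\mathfrak{sl}_n(\F)$. Every proper
submodule of $\mathfrak{sl}_n(\F)$ consists of scalar matrices, so
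\[
\dim Y_1\cdot\dim Y_2\ge n^2-2>n(n-1).
\]
Therefore $\dim Y_1+\dim Y_2\ge2n$. It remains to show that neither factor is
$X$.

Let $i\ne j$, with $i\ne n$ and $j\ne1$. Choose a splitting with $1,i\in\Gamma$
and $n,j\in\Gamma'$. Lemma~\ref{lem:sigma}(ii) gives
$\tau(\eps_i,\eps_j)\theta=0$. So the nonzero subspace $\theta V\subseteq Y_2$ is
fixed pointwise by all these matrices $I+E_{ij}$. They include those with $i<j$,
so by (S1) this subspace is the highest weight line of $Y_2$, say of weight
$\mu$.

For $2\le i\le n-2$, the line is also fixed by the copy of $\SL_2(\Fp)$ on
coordinates $i,i+1$. That group contains a signed transposition, so
$\mu_i=\mu_{i+1}$. Hence $\mu_2=\mu_{n-1}$. The same argument applies to the
dual of $V$, and this condition on highest weights is preserved by duality. So
it holds for $Y_1$ as well. But $\kappa_2>0=\kappa_{n-1}$, so neither $Y_1$ nor
$Y_2$ is $X$.
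\end{proof}

\begin{theorem}\label{thm:group}
Let $e\ge2$, $q=p^{e-1}$ and $n\ge3q^2$. Over any field, a representation of
$\SL_n(\ZZ/p^e\ZZ)$ that does not factor through $\SL_n(\ZZ/q\ZZ)$ has dimension
at least $N_-(n)$.

Over any field of characteristic $p$, the least dimensions of faithful
representations of $\SL_n(\ZZ/p^e\ZZ)$ and $\GL_n(\ZZ/p^e\ZZ)$ lie between
$N_-(n)$ and $N_+(n)$. For $e=2$, both equal $\binom{n+p-1}{p}+n$.
\end{theorem}

\begin{proof}
For the lower bound we may assume that the field is algebraically closed. In
characteristic $p$, Lemmas~\ref{lem:two}--\ref{lem:ends} give
$\dim V\ge T(n)+2n$. In other characteristics, Lemma~\ref{lem:cross} gives
dimension at least $2^n$, which exceeds $N_+(n)\ge N_-(n)$ by \eqref{eq:large}.
The upper bound comes from the injective map $\Phi_w$.
\end{proof}

The order of growth depends only on the characteristic of the ring. A fixed
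finite ring of characteristic $p$ is an $\Fp$-algebra, so its matrices embed in
dimension $\bigO(n)$. For higher powers of $p$ we have the following.

\begin{corollary}
Let $R$ be a fixed finite commutative ring of characteristic $p^e$, with
$e\ge2$. The least dimension of a faithful representation of $\SL_n(R)$ over a
field is $\Theta(n^{p^{e-1}})$.
\end{corollary}

\begin{proof}
The lower bound holds because $\LL\subseteq R$. Suppose that the additive group
of $R$ has $s$ generators. Let $\SL_n(R)$ act on the functions $R^n\to\Fp$ that
are killed by every product of $q+1$ differences. As in Lemma~\ref{lem:upper},
this space has dimension at most $\binom{sn+q}{q}$. It contains $w\circ\varphi$
for every additive map $\varphi:R^n\to\LL$. If $y\ne y'$, some such map has
$\varphi(y-y')=q$. So the space separates points, and the action is faithful.
\end{proof}

\subsection{Matrices of order two}

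Corollary~\ref{cor:e2} holds for all $n$, and gives the value $p+3$ for $n=2$.
This is also the value that \citet{McN03} found for $\SL_2$ over larger residue
fields. We show that it can be improved for $\SL_2(\ZZ/p^2\ZZ)$, so
Theorem~\ref{thm:group} does need a condition on $n$.

\begin{theorem}\label{thm:sl2}
Let $p\ge5$. The least dimension of a faithful representation of
$\SL_2(\ZZ/p^2\ZZ)$ over a field of characteristic $p$ is $p+1$.
\end{theorem}

\begin{proof}
If $K$ acts nontrivially on a module, then $I+E_{12}$ acts with order $p^2$, and
so has a Jordan block of size at least $p+1$. This proves the lower bound. It
also shows that $K$ acts trivially on every module of dimension $4$.

For the construction we work over $\Fp$. Let $M=\cV_w$, which is faithful of
dimension $p+3$. It has submodules $\cH_1\subset\cH_p$ of dimensions $2$ and
$p+1$. By \eqref{eq:witt}, both $\cH_1$ and $M/\cH_p$ are the natural module $Y$.
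The quotient $X=\cH_p/\cH_1$ is the simple module of dimension $p-1$. The group
$K$ acts trivially on $\cH_p$ and on $M/\cH_1$.

Neither of these two modules splits. If $M/\cH_1$ did, then $M$ would be the sum
of $\cH_p$ and a submodule of dimension $4$, and $K$ would act trivially on $M$.
If $\cH_p=\cH_1\oplus X$, then $K$ would act nontrivially on $M/X$, which has
dimension $4$.

Let $P$ be the projective cover of $Y$ as a module for $\SL_2(\Fp)$. It is also
the injective hull of $Y$. It has dimension $2p$, with composition factors of
dimensions $2$, $2$, $p-1$ and $p-3$ \citep[\S7]{Alp86}. Since the two modules
above do not split, there are a surjection $\pi:P\to M/\cH_1$ and an injection
$\iota:\cH_p\to P$.

The factor $X$ occurs only once in $P$, so it does not occur in $\ker\pi$. Hence
$\pi\iota\ne0$. The image of a nonzero map $\cH_p\to M/\cH_1$ has $X$ as a
quotient, and so equals $\cH_p/\cH_1$. After rescaling $\iota$, we may therefore
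assume that $\pi\iota$ is the natural map. Put
\[
M_1=\{(a,m)\in P\oplus M:\pi(a)=m+\cH_1\},\qquad
M_0=\{(\iota(m),m):m\in\cH_p\}.
\]
Then $M_0\subseteq M_1$, and $\dim M_1/M_0=(2p+2)-(p+1)=p+1$.

This module maps onto $M/\cH_p=Y$, so the kernel of the action lies in $K$. For
$1\ne g\in K$, choose $(a,m)\in M_1$ with $(g-1)m\ne0$. Then
$(g-1)(a,m)=(0,(g-1)m)$, which is not in $M_0$ because $\iota$ is injective. So
$M_1/M_0$ is faithful.
\end{proof}

\section{The conjecture about $p$-adic carries}\label{sec:carry}

Lemma~\ref{lem:lower} shows that no choice of top digit avoids large ranks. We
now turn to the ordinary digits $0,\ldots,p-1$, for an odd prime $p=2k+1$.

Let $U,V$ be $n\times n$ integer matrices with entries in $\{0,\ldots,p-1\}$,
invertible modulo $p$, and let $S=\diag(I_r,0)$ with $r\ge1$. Expand the integer
matrix $USV$ in base $p$ as $M_0+pM_1+\cdots$. \citet{EGNS12} conjecture that
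the rank of $M_1$ over $\Fp$ is at most
\[
\beta(r)=\sum_{i=0}^k\binom{r+2i}{2i+1}+\binom{r+2k-1}{2k}-2r,
\]
with equality for random $U,V$ and large $n$.

The ordinary and Teichm\"uller digits differ by the function $g:\Fp\to\Fp$
defined by $g(a)=(a^p-a)/p$ for $0\le a<p$. Since $g(0)=0$, we can write
$g(a)=\sum_{j=1}^{p-1}c_ja^j$ in a unique way. The next lemma is a form of the
classical expansion of the Fermat quotient in Bernoulli numbers. We use the
convention $B_1=-1/2$.

\begin{lemma}\label{lem:bernoulli}
We have $c_{p-1}\ne0$. For $2\le j\le p-2$, we have $c_j\ne0$ if and only if $j$
is odd and $p$ does not divide the numerator of $B_{p-j}$.
\end{lemma}

\begin{proof}
Faulhaber's formula
$p\sum_{i=0}^{a-1}i^{p-1}=\sum_{j=1}^p\binom pjB_{p-j}a^j$ gives
\[
\frac{a^p-a}{p}=\sum_{i=0}^{a-1}i^{p-1}
-\sum_{j=2}^{p-1}\frac1p\binom pjB_{p-j}a^j-\Bigl(B_{p-1}+\frac1p\Bigr)a.
\]
All coefficients are $p$-integral, by the theorem of von Staudt and Clausen. For
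$0\le a<p$, the first sum is congruent to $a-a^{p-1}$. Hence
$c_{p-1}=-1-B_1=-1/2$. For $2\le j\le p-2$, the coefficient $c_j$ is a unit times
$B_{p-j}$. The Bernoulli numbers of odd index at least $3$ are zero.
\end{proof}

Let $\mathcal I_p$ be the set of even $i$ with $2\le i\le p-3$ such that $p$
divides the numerator of $B_i$. The prime $p$ is \emph{regular} if
$\mathcal I_p$ is empty.

\begin{theorem}\label{thm:carry}
For every odd prime $p$ and all $U,S,V$ as above,
\begin{equation}\label{eq:carry}
\rank M_1\le\beta(r)-\sum_{i\in\mathcal I_p}\binom{r+p-i-1}{p-i}.
\end{equation}
For fixed $p$ and $r$ and uniformly random $U,V$, equality holds with probability
tending to $1$ as $n\to\infty$. In particular, the generic rank is $\beta(r)$ if
and only if $p$ is regular.
\end{theorem}

\begin{proof}
Let $C$ be the matrix over $\Fp$ with entries $C_{x,y}=\lfloor x^Ty/p\rfloor$,
for $x,y\in\{0,\ldots,p-1\}^r$. The matrix $M_1$ is obtained from $C$ by
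selecting and repeating rows and columns, so $\rank M_1\le\rank C$. The first $r$
columns of $U$ form a uniform $n\times r$ matrix conditioned on having full rank,
an event whose probability tends to $1$. So every $x$ occurs as a row of that
matrix with probability tending to $1$. The same holds for $V$ and $y$. It
therefore suffices to show that $\rank C$ is the right side of \eqref{eq:carry}.

Take $e=2$. For $0\le a<p$ we have $w(a)=-g(a)$, and so
$\lfloor t/p\rfloor\equiv w(t)+g(\bar t)$ for every integer $t\ge0$. By
\eqref{eq:witt}, the following holds in $\Fp$:
\[
C_{x,y}=g(x^Ty)-\sum_i\bigl(x_ig(y_i)+g(x_i)y_i\bigr)
-\sum_{\substack{|\alpha|=p\\ \text{all }\alpha_i<p}}
\frac{(p-1)!}{\alpha!}\,x^\alpha y^\alpha.
\]
Expand $g(x^Ty)=\sum_jc_j\sum_{|\alpha|=j}(j!/\alpha!)\,x^\alpha y^\alpha$. Since
$\sum_jc_j=g(1)=0$, the terms of $C_{x,y}$ that involve only the $i$th
coordinates add up to
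\[
\sum_{j=1}^{p-1}c_j\bigl(x_i^jy_i^j-x_iy_i^j-x_i^jy_i\bigr)
=\sum_{j=2}^{p-1}c_j(x_i^j-x_i)(y_i^j-y_i).
\]

For $\alpha\in\{0,\ldots,p-1\}^r$ with $2\le|\alpha|\le p$, put
$m_\alpha(x)=x_i^j-x_i$ if $\alpha=j\eps_i$, and $m_\alpha(x)=x^\alpha$
otherwise. These functions on $\Fp^r$ are linearly independent. We have shown
that
\[
C_{x,y}=\sum_\alpha\gamma_\alpha\,m_\alpha(x)\,m_\alpha(y),
\]
where $\gamma_\alpha$ is a unit if $|\alpha|=p$, and a unit times $c_{|\alpha|}$
otherwise. The rank of $C$ is the number of nonzero $\gamma_\alpha$, namely
\[
\binom{r+p-1}{p}-r+\sum_{\substack{2\le j\le p-1\\ c_j\ne0}}\binom{r+j-1}{j}.
\]
If the sum ran over $j=p-1$ and all odd $j$ from $3$ to $p-2$, this would be
$\beta(r)$. By Lemma~\ref{lem:bernoulli}, it runs over exactly these values
except $j=p-i$ for $i\in\mathcal I_p$.
\end{proof}

The least irregular prime is $37$, and $\mathcal I_{37}=\{32\}$. The generic rank
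is then $\beta(r)-\binom{r+4}{5}$. For $r=1$ it is $17$, whereas $\beta(1)=18$.
The appearance of irregular primes for $r=1$ is essentially classical. It goes
back to the evaluation of Maillet's determinant by \citet{CO55}; see also
\citet{Sku80}.

\section{Conclusion}\label{sec:conclusion}

Smith forms over $\ZZ/p^e\ZZ$ can be read from ranks over $\Fp$ by a triangular
system, as in the polynomial case. For fixed $p$ and $e\ge2$, the least dimension
of a multiplicative map that does this is asymptotic to $n^q/q!$, where
$q=p^{e-1}$. The least faithful dimension of the special linear group has the
same asymptotics. For $e=2$ we found both minima exactly, the first for all $n$
and the second for $n\ge3p^2$.

Two problems remain. For $e\ge3$ our bounds agree only up to $\bigO(n^{q-p+1})$,
and we have not proved that the two minima coincide for large $n$. For $e=2$ we
do not know the least $n$ from which the formula of Theorem~\ref{thm:group}
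holds.

\end{document}
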